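# Densest Subhypergraph Below the Locality Threshold: Exact Strongly Local Methods and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The anchored densest subhypergraph problem seeks a dense set near a seed set $R$, charging each vertex outside $R$ a penalty of $\varepsilon/2$ times its degree. Huang, Gleich and Veldt gave a strongly local algorithm for $\varepsilon\ge1$ and showed that for $\varepsilon<1$ the optimum can be the whole graph. We show that strong locality survives for every $\varepsilon>0$, unless a set that avoids the seeds is nearly optimal. If all such sets fall short by a relative margin $\gamma$, an exact optimum for $\varepsilon<1$ can be found deterministically in time
$$\mathrm{Vol}(R)^{1+o(1)}\,(2/\varepsilon-1)^{1/\gamma}\,\mathrm{poly}(1/\varepsilon,1/\gamma),$$
with no preprocessing and no dependence on the size, maximum degree or rank of the hypergraph. An unconditional lower bound shows that the base $2/\varepsilon-1$ is optimal whenever $2/\varepsilon$ is an integer, and that the exponent is always optimal within a factor of two. The method extends to sums of arbitrary bounded supermodular terms. It also gives online expander pruning that keeps a $1-\delta$ fraction of the conductance, at a cost exponential in $1/\delta$, which we prove necessary.

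## 1 Introduction

Many questions about a large network concern only the surroundings of a few known vertices. A *strongly local* algorithm answers such a question in time governed by the seed set rather than by the network. Exact algorithms of this kind are known for cut improvement in graphs and hypergraphs [16, 18, 19] and for anchored dense subgraph discovery [7, 11].

These algorithms share one mechanism. The objective is written as a minimum $s$-$t$ cut, and vertices outside the seed set are penalized so heavily that each becomes a sink. All flow then starts at the seeds and can saturate only a small region. The price is that the penalty must be chosen to suit the algorithm.

Huang, Gleich and Veldt [11] made this tension explicit with a locality parameter $\varepsilon$. Their algorithm is strongly local for $\varepsilon\ge1$. For $\varepsilon<1$, any vertex may be a source, and they construct instances whose optimum is arbitrarily large compared with the seed set. Small values of $\varepsilon$ are nevertheless useful, because they let the output grow well beyond the seeds. The web case study in [11] sweeps $\varepsilon$ from $0$ to $1.5$. Their counterexample shows that the *answer* need not be local. It leaves open whether an answer that really is anchored at the seeds can be found locally, and at what cost.

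In this paper we answer this question. We say that an instance has *margin* $\gamma$ if no set avoiding the seeds beats the optimum even when its hyperedges are counted with weight $1/(1-\gamma)$. Some positive margin exists exactly when every optimal set contains a seed. For every $\varepsilon\in(0,1)$ we solve such instances exactly, in time almost linear in $\mathrm{Vol}(R)$ times $(2/\varepsilon-1)^{1/\gamma}$, up to factors polynomial in $1/\varepsilon$ and $1/\gamma$ (Theorem 2). For $\varepsilon=2/3,1/2,2/5,\dots$, every randomized algorithm needs $\Omega_\varepsilon(\gamma^4\,\mathrm{Vol}(R)(2/\varepsilon-1)^{1/\gamma})$ queries, even on simple graphs. For other $\varepsilon$ the same bound holds with the exponent halved (Theorem 3).

Our main tool is a way to choose the region to explore when sources are everywhere. We grow nested sets while multiplying the weights of the hyperedges on their boundaries. The last set has small volume regardless of degrees, and a slightly strengthened optimality test inside it certifies optimality in the whole hypergraph (Section 3). The argument uses only supermodularity, so it applies to any sum of bounded supermodular terms (Theorem 4).

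The tool is also useful outside dense subgraph discovery. Expander pruning [17] repairs a graph of conductance $\phi$ after edge deletions and leaves conductance $\phi/6$. We keep $(1-\delta)\phi$, in total time near-linear in the number of deletions for fixed $\delta$ and $\phi$ (Theorem 5).

## 2 Preliminaries and Related Work

Let $\mathcal H=(V,\mathcal E)$ be a finite hypergraph without isolated vertices. Hyperedges have at least two vertices and may be repeated, and $r$ is the largest hyperedge size. Let $e[S]$ count the hyperedges contained in $S$, and put
$$\mathrm{Vol}(S)=\sum_{v\in S}\deg(v),\qquad \partial(S)=\sum_{e\not\subseteq S}|e\cap S|\le\mathrm{Vol}(S).$$
For a vector $p$, write $p(S)=\sum_{v\in S}p(v)$. For a set function $F$, write $F(Y\mid X)=F(X\cup Y)-F(X)$.

A *query* returns a degree, a hyperedge size, the $i$th hyperedge at a vertex, or the $i$th vertex of a hyperedge. Numerical parameters are rational, and we suppress factors polynomial in their bit length. The notation $\tilde O$ hides factors polylogarithmic in its argument.

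A *term* on $e$ is a supermodular function $f_e:2^e\to[0,1]$ that vanishes on sets of size at most one. Terms are therefore monotone. We write $f_e(S)=f_e(S\cap e)$ and $f=\sum_e f_e$. The main example is $f_e(S)=\mathbf 1[e\subseteq S]$, which gives $f(S)=e[S]$.

Each vertex has a *price* $p(v)$, available in constant time. Throughout,
$$p(v)\ge\deg(v)/D,\qquad D\ge2,\qquad b=D-1,\qquad 0<\gamma\le 1/2 .$$
A set $Y$ is *$\gamma$-sparse* if $f(Z)\le(1-\gamma)p(Z)$ for all $Z\subseteq Y$.

### 2.1 Anchored Density and Margin

**Problem 1 (Anchored Densest Subhypergraph [11]).** Given $\mathcal H$, a seed set $R$ and $\varepsilon>0$, find a nonempty $S$ maximizing
$$d(S)=\frac{e[S]-\varepsilon\,\mathrm{Vol}(S\setminus R)/2}{|S|}.$$

We assume that $R$ contains a hyperedge, so the optimum value satisfies $d^*\ge1/|R|$. For $v\notin R$ let $p_\beta(v)=\varepsilon\deg(v)/2+\beta$. The instance has *margin $\gamma$* if
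$$e[Y]\le(1-\gamma)\,p_{d^*}(Y)\qquad\text{for all }Y\subseteq V\setminus R. \tag{1}$$

With $\gamma=0$, inequality (1) always holds. If $\varepsilon>1$, it holds with $\gamma=1-1/\varepsilon$, since $e[Y]\le\mathrm{Vol}(Y)/2$. For any $\varepsilon$, it holds whenever $e[Y]/|Y|\le(1-\gamma)d^*$ for all nonempty sets avoiding $R$.

A valid $\gamma$ is part of our input. No local algorithm can verify (1), because it cannot exclude a dense set far from $R$.

### 2.2 Related Work

Dai, Qiao and Chang [7] introduced Problem 1 for graphs with $\varepsilon=1$. Huang, Gleich and Veldt [11] added hypergraphs and the parameter $\varepsilon$, and extended the densest supermodular subset problem [6] to functions with negative values. Later work gives faster algorithms for the original anchored problem [22, 23] and studies other anchored objectives and their locality [8, 21]. Andersen [2] gives a local logarithmic approximation for a different, bipartite notion of density. We know of no earlier exact strongly local algorithm for Problem 1 with $\varepsilon<1$. Condition (1) is a stability assumption in the spirit of Bilu and Linial [4].

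Our nested sets are a discrete analogue of the weak inverse mean curvature flow of Huisken and Ilmanen [12], in which a surface jumps to minimizing hulls while its area grows exponentially. Capacity releasing diffusion [20] also spreads a geometrically growing mass, in order to approximate conductance. Important separators [14] and their local versions [1] are parameterized by the absolute size of a cut, whereas our exponent depends only on a relative margin. Our subroutine (Lemma 3) adapts push–relabel [9, 10] and the trimming method of Saranurak and Wang [17] to hypergraphs.

Bagchi et al. [3] proved that nearly lossless pruning of node expanders exists, by a procedure that they do not claim runs in polynomial time. The efficient pruning algorithms of [17] and [15] lose a constant and a polylogarithmic factor in conductance, respectively.

## 3 Towers of Reweighted Cuts

We begin with the idea. Suppose that a set $X$ cannot be improved nearby, even at prices discounted by $1-\gamma$, but that adding some sparse set $Y$ would be profitable. However we split $Y$ into a near part and a far part, neither part pays its price. A $\gamma$ fraction of the hyperedges gained by $Y$ must therefore straddle the split.

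We exploit this by expanding $X$ in $J$ levels and multiplying the weight of each boundary hyperedge by $1+h$ at each level. An average hyperedge gained by $Y$ reaches weight about $(1+h)^{\gamma J}$. Once this exceeds $b$, these hyperedges would already have pulled their vertices in. So $(1+h)^J\approx b^{1/\gamma}$ suffices, and the same factor bounds the growth in volume.

Formally, set
$$h=1/\lceil1/\gamma\rceil\in[\gamma/2,\gamma],\qquad J=\big\lceil(3+\log_{1+h}b)/\gamma\big\rceil .$$
Consider nested sets $X=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_J$. Define the *age* and *weight* of a hyperedge at level $j$ by
$$a_j(e)=\big|\{\,0\le i<j: e\cap X_i\ne\emptyset\,\}\big|,\qquad w_j(e)=(1+h)^{a_j(e)}.$$
The reward at level $j$ is the monotone supermodular function $g_j=\sum_e g_{j,e}$, where
$$g_{j,e}(S)=(1+w_j(e))f_e(S)+\big(|e|-2f_e(e)\big)\mathbf 1[e\subseteq S].$$
When $f(S)=e[S]$, this simply gives hyperedge $e$ the reward $|e|-1+w_j(e)$.

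The sets form a *tower over $X$* if, for $0\le j\le J$,

- **(T1)** $g_j(X_j\mid X_{j-1})\ge(1+h)\mathrm{Vol}(X_j\setminus X_{j-1})-\frac h{2J}\mathrm{Vol}(X_j)$;
- **(T2)** $g_j(Y\mid X_j)\le(1+h)\mathrm{Vol}(Y)$ for all $Y\subseteq V\setminus X_j$.

Both conditions hold if $X_j$ maximizes $g_j(S)-(1+h)\mathrm{Vol}(S)$ over $S\supseteq X_{j-1}$. The last term of (T1) leaves room for approximate computation.

To measure growth, define
$$\psi_{j,e}(S)=g_{j,e}(V\mid S)-|e\setminus S|,\qquad \Psi_j(S)=h\,\mathrm{Vol}(S)+\sum_e\psi_{j,e}(S).$$
If $e\subseteq S$ then $\psi_{j,e}(S)=0$. Otherwise
$$\psi_{j,e}(S)=|e\cap S|-2f_e(S)+(w_j(e)-1)f_e(V\mid S).$$
When $e$ meets $S$ we have $|e\cap S|-2f_e(S)\ge1-f_e(S)\ge f_e(V\mid S)$, since $f_e$ vanishes on singletons and is at most $1$. Hence
$$\psi_{j,e}(S)\ge0\ \text{ always},\qquad \psi_{j,e}(S)\ge w_j(e)f_e(V\mid S)\ \text{ if }e\cap S\neq\emptyset. \tag{2}$$

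**Lemma 1.** *Let $\Lambda(X)=220\,b^{1/\gamma}\big(\partial(X)+h\mathrm{Vol}(X)\big)$. In a tower over $X$, both $\Psi_j(X_{j-1})$ and $\Psi_j(X_j)$ are at most $\Lambda(X)$ for all $j$. In particular, $\mathrm{Vol}(X_J)\le\Lambda(X)/h$.*

*Proof.* All weights at level $0$ equal $1$, so $\Psi_0(X)\le\partial(X)+h\mathrm{Vol}(X)$. Up to an additive constant, $\Psi_j(S)$ equals $(1+h)\mathrm{Vol}(S)-g_j(S)$. Thus (T1) and (2) give
$$\Psi_j(X_j)\le\Psi_j(X_{j-1})+\tfrac h{2J}\mathrm{Vol}(X_j)\le\Psi_j(X_{j-1})+\tfrac1{2J}\Psi_j(X_j).$$
By (2), updating the weights costs
$$\Psi_{j+1}(X_j)-\Psi_j(X_j)=h\sum_{e\cap X_j\ne\emptyset}w_j(e)f_e(V\mid X_j)\le h\,\Psi_j(X_j).$$
The total growth factor is at most $(1-\frac1{2J})^{-(J+1)}(1+h)^J\le4\exp(4)\,b^{1/\gamma}\le220\,b^{1/\gamma}$. ∎

**Lemma 2.** *Suppose that a tower over $X$ satisfies*
$$f(Z\mid X)\le(1-\gamma)p(Z)\qquad\text{for all }Z\subseteq X_J\setminus X. \tag{3}$$
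*Then $f(Y\mid X)<p(Y)$ for every nonempty $\gamma$-sparse set $Y\subseteq V\setminus X$.*

*Proof.* Suppose that $N:=f(Y\mid X)\ge p(Y)>0$. Put $A_j=X\cup(Y\cap X_j)$ for $0\le j\le J$, and $A_{J+1}=X\cup Y$. For $0\le j\le J$ let
$$Y_j=A_{j+1}\setminus A_j,\qquad \mu(e,j)=f_e(Y_j\mid A_j)\ge0 .$$
The total mass of $\mu$ is $M=N-f(Y\cap X_0\mid X)$. By (3),
$$N\ge M\ge p(Y\setminus X_0)\ge\mathrm{Vol}(Y\setminus X_0)/D. \tag{4}$$

Fix $0\le i\le J$. The pairs $(e,j)$ with $j\ge i$ have mass $N-f(Y\cap X_i\mid X)$. A hyperedge that misses $X_i$ contributes exactly $f_e(Y\setminus X_i)$ to this mass. By (3) and the sparsity of $Y$,
$$\sum_{e\cap X_i\ne\emptyset}\ \sum_{j\ge i}\mu(e,j)\ \ge\ N-f(Y\cap X_i\mid X)-f(Y\setminus X_i)\ \ge\ N-(1-\gamma)p(Y)\ \ge\ \gamma N .$$
In particular $M>0$. Let $\mathbb E$ denote the average over $(e,j)$ under $\mu/M$. Summing the last inequality over $i$ counts each pair $(e,j)$ at most $a_j(e)+1$ times. Therefore
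$$\mathbb E[a_j(e)]\ge\gamma(J+1)-1>2+\log_{1+h}b,$$
and Jensen's inequality gives $\mathbb E[w_j(e)]>(1+h)^2b$.

On the other hand, $A_j\subseteq X_j$ and $Y_j\cap X_j=\emptyset$, so supermodularity gives $\mu(e,j)\le f_e(Y_j\mid X_j)$. By (T2),
$$\sum_e(1+w_j(e))\,\mu(e,j)\le g_j(Y_j\mid X_j)\le(1+h)\mathrm{Vol}(Y_j).$$
Summing over $j$ and using (4) yields $1+\mathbb E[w_j(e)]\le(1+h)D$. Since $b\ge1$, this gives $\mathbb E[w_j(e)]\le b+h(b+1)\le(1+2h)b$, a contradiction. ∎

## 4 A Strongly Local Algorithm

In this section $f(S)=e[S]$. Lemmas 1 and 2 suggest alternating between building a tower over $X$ and enlarging $X$ inside it, until (3) holds. All sets and weights only increase, so we can maintain each level without recomputing it. The next lemma, proved in Appendix A, supplies the data structure.

**Lemma 3.** *Let $\lambda,\theta\in(0,1]$. Let $\rho_0\ge0$ and the capacities $c(v)$ be integers with $\deg(v)\le c(v)$ and $\rho_0\deg(v)\le(1-\lambda)c(v)$. Each hyperedge has an integer reward $\rho_e$, initially $\rho_0|e|$, and $\rho(S)=\sum_{e\subseteq S}\rho_e$. An update either raises a reward or adds a vertex to an initially empty set $F$ of forced vertices. One can deterministically maintain growing, initially empty sets $A^+\subseteq A$, with $F\subseteq A$, such that after every update:*

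1. *$\rho(Y\mid A)\le c(Y)$ for all $Y\subseteq V\setminus A$.*
2. *$\rho(A\mid B)\ge c(A^+\setminus B)$ for all $B\subseteq A$, and $c\big(A\setminus(F\cup A^+)\big)\le\theta\,c(A^+)$.*
3. *Every vertex of $A\setminus F$ lies in a hyperedge of positive reward.*

*After $u$ updates the total time is $\tilde O\big(u+(c(A)+t)/(\lambda\theta^2)\big)$, where $t=\sum_{e\not\subseteq A}(\rho_e-\rho_0|e|)$.*

Fix a tolerance $0<\kappa\le\gamma$. Let $Q$ be the least multiple of $1/h$ that is at least $\max\{6J/h,\,2D/\kappa\}$. We use $J+2$ copies of the structure, all with $\theta=1/Q$.

- **Level $j$**, for $0\le j\le J$, maintains $A=X_j$. It has $\rho_0=Q$, $c(v)=Q(1+h)\deg(v)$ and $\lambda=h/(1+h)$. Its forced set is $X_{j-1}$, and its rewards are $\rho_e=Q|e|+\lceil Q(w_j(e)-1)\rceil$.
- **The outer copy** maintains $A=X$. It has $\rho_0=0$, $c(v)=\lfloor Q(1-\gamma)p(v)\rfloor\ge\deg(v)$ and $\lambda=1$. Its forced set is $R$. Hyperedges inside $X_J$ have reward $Q$, and all others have reward $0$.

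> **Algorithm 1 (processing a new seed $v$).**
> 1. Add $v$ to $R$ and force it in the outer copy.
> 2. For $j=0,\dots,J$, bring the forced set and rewards of level $j$ up to date.
> 3. In the outer copy, give reward $Q$ to each hyperedge newly contained in $X_J$.
> 4. If line 3 changed $X$, return to line 2.

A *step* is one execution of line 1 or line 3.

**Theorem 1.** *Algorithm 1 maintains a growing set $X\supseteq R$ with the following properties.*

- *(a) After every step, $e[X]\ge(1-\gamma-\kappa)\,p(X\setminus R)$.*
- *(b) After a seed is processed, $f(Y\mid X)<p(Y)$ for every nonempty $\gamma$-sparse $Y\subseteq V\setminus X$.*
- *(c) A step that changes $X$ to $X'$ has $\mathrm{Vol}(X'\setminus R)\le\Lambda(X)/h$.*
- *(d) After a seed is processed, the total time spent is $\tilde O(p(X))\cdot b^{1/\gamma}\cdot\mathrm{poly}(D/\kappa)$.*

*Proof.* We first check that line 2 produces a tower over $X$. Level $j$ depends only on $X$ and the earlier levels. Its rewards are those of $Qg_j$ rounded up, so part 1 of Lemma 3 gives (T2). Part 2 with $B=X_{j-1}$ gives
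$$\rho(X_j\mid X_{j-1})\ge c(X_j\setminus X_{j-1})-\theta c(X_j)\ge Q(1+h)\mathrm{Vol}(X_j\setminus X_{j-1})-2\mathrm{Vol}(X_j).$$
Rounding contributes at most $\mathrm{Vol}(X_j)$ to the left side. Since $3/Q\le h/(2J)$, (T1) follows.

(a) Part 2 for the outer copy, with $B=\emptyset$, gives $Qe[X]\ge c(A^+)\ge c(X\setminus R)/(1+\theta)$. As $p(v)\ge1/D$, we have $c(v)\ge Q(1-\gamma-D/Q)p(v)$. Now use $(D+1)/Q\le\kappa$.

(b) When the loop ends, part 1 for the outer copy gives (3). Apply Lemma 2.

(c) Each step starts with a tower over $X$. By part 3 we have $X'\subseteq R\cup X_J$. Apply Lemma 1.

(d) Evaluate the time bound of Lemma 3 in the current state. At level $j$, a hyperedge $e\not\subseteq X_j$ whose reward has been raised meets $X_j$. By (2) it contributes at most $Qw_j(e)\le Q\psi_{j,e}(X_j)$ to $t$. Hence $t\le Q\Lambda(X)$, and $c(X_j)\le2Q\Lambda(X)/h$. In the outer copy, $c(X)\le Qp(X)$ and $t\le Q\Lambda(X)/h$.

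Each copy receives $O(J\,\mathrm{Vol}(X_J))$ updates. We generate them by scanning the incidence list of a vertex when it enters a level, and keeping counters $|e\cap X_j|$. Finally, $\Lambda(X)=O(b^{1/\gamma}D\,p(X))$, and $J$, $Q$ and $1/h$ are polynomial in $D/\kappa$. ∎

Theorem 1 assumes no margin. In each application, a margin combined with (a) keeps $X$ small.

## 5 Anchored Densest Subhypergraph

### 5.1 An Exact Algorithm for Every Positive Locality Parameter

**Theorem 2.** *Let $\varepsilon>0$ and $D=\max\{2,2/\varepsilon\}$. An instance of Problem 1 with margin $\gamma$ can be solved exactly and deterministically in time*
$$\mathrm{Vol}(R)^{1+o(1)}\,(D-1)^{1/\gamma}\,\mathrm{poly}(D/\gamma).$$

*Proof.* Every set $S$ satisfies
$$e[S]\le\mathrm{Vol}(R)+e[S\setminus R]. \tag{5}$$
Let $S^*$ be any optimal set. By (1) it meets $R$, and (1) and (5) give $d^*|S^*\cap R|\le\mathrm{Vol}(R)$. So $1/|R|\le d^*\le\mathrm{Vol}(R)$.

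Put $\kappa=\gamma^2/(8D)$ and $\gamma'=\gamma-3\kappa$. Then $1/\gamma'-1/\gamma\le1/D$, so $b^{1/\gamma'}\le2b^{1/\gamma}$.

Suppose first that we know some $\beta\in[(1-\kappa)d^*,d^*]$. Use prices $p=p_\beta$ outside $R$ and $p=\deg$ on $R$. By (1), every $Y\subseteq V\setminus R$ satisfies
$$e[Y]\le\frac{1-\gamma}{1-\kappa}\,p(Y)\le(1-\gamma'-2\kappa)\,p(Y). \tag{6}$$
Run Algorithm 1 on $R$ with parameters $\gamma'$ and $\kappa$. Theorem 1(a), (5) and (6) give
$$(1-\gamma'-\kappa)\,p(X\setminus R)\le\mathrm{Vol}(R)+(1-\gamma'-2\kappa)\,p(X\setminus R).$$
Thus $p(X)\le2\mathrm{Vol}(R)/\kappa$, and Theorem 1(d) bounds the time.

Let $Y=S^*\setminus X$, which is $\gamma'$-sparse by (6). The set $S^*$ maximizes $e[S]-\varepsilon\mathrm{Vol}(S\setminus R)/2-d^*|S|$ over all $S\subseteq V$. Comparing it with $S^*\cap X$ and using supermodularity,
$$f(Y\mid X)\ge f(Y\mid S^*\cap X)\ge p_{d^*}(Y)\ge p(Y).$$
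By Theorem 1(b), $Y$ is empty. So $X$ contains every optimal set.

To dispense with knowing $\beta$, try the $O(\kappa^{-1}\log\mathrm{Vol}(R))$ values $\mathrm{Vol}(R)(1-\kappa)^i$, down to the first one below $1/|R|$. Abandon any run that exceeds the time bound above or has $p(X)>2\mathrm{Vol}(R)/\kappa$. The union $U$ of the remaining outputs contains $S^*$ and has volume $\tilde O(\mathrm{Vol}(R))\,\mathrm{poly}(D/\gamma)$.

Finally, maximize $d$ over subsets of $U$, keeping the original degrees in the penalty. By [11, Section 5.1], binary search does this with logarithmically many minimum cut computations on networks with $O(\mathrm{Vol}(U))$ arcs. A network with $m$ arcs and polynomially bounded integer capacities can be solved deterministically in time $m^{1+o(1)}$ [5]. ∎

The same proof covers the fractional variant in [11], whose penalty at $v$ is $\varepsilon\sum_{e\ni v}1/|e|$, with $D=\max\{2,r/\varepsilon\}$.

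### 5.2 A Lower Bound

The exponential factor cannot be avoided, and it must multiply $\mathrm{Vol}(R)$. Appendix B proves the following.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Let $b=2/\varepsilon-1$, $q=\lceil b\rceil$ and $\hat b=q^{(b-1)/(q-1)}$. For all sufficiently small $\gamma$, consider any randomized algorithm that solves each instance of margin $\gamma$ with probability at least $2/3$. There are such instances on simple graphs, with arbitrarily large $\mathrm{Vol}(R)$, on which its expected number of queries is*
$$\Omega_\varepsilon\big(\gamma^4\,\mathrm{Vol}(R)\,\hat b^{1/\gamma}\big).$$
*Here $\hat b=b$ if $2/\varepsilon$ is an integer, and $\hat b\ge\sqrt b$ always.*

For example, at $\varepsilon=1/2$ the complexity is $\mathrm{Vol}(R)^{1+o(1)}\,3^{1/\gamma}$, up to factors polynomial in $\gamma$.

### 5.3 General Supermodular Terms

Any supermodular function on a hyperedge becomes a term after we subtract a modular function and rescale. The next result therefore covers convex partial rewards for hyperedges, and hypergraph cuts with arbitrary submodular splitting functions. Terms are given by value oracles.

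**Theorem 4.** *Let $f$ be a sum of terms. Each of the following can be done exactly in time polynomial in $r$, $\mathrm{Vol}(R)$, $D/\gamma$ and $b^{1/\gamma}$.*

1. *Maximize $f(S)-p(S)$, given that $V\setminus R$ is $\gamma$-sparse. Prices on $R$ may be arbitrary.*
2. *Solve Problem 1 with $f$ in place of $e[\cdot]$, given margin $\gamma$ and $f(R)\ge1$. Here $D=\max\{2,2/\varepsilon\}$.*

*Proof.* Replace Algorithm 1 by the following loop, starting from $X=R$. Build a tower over $X$. Find $Z\subseteq X_J\setminus X$ maximizing $f(Z\mid X)-(1-\gamma)p(Z)$, by polynomial-time submodular minimization [13]. If the value is positive, add $Z$ to $X$ and repeat.

Property (a) of Theorem 1 holds for $f$ throughout, and (b) holds at the end by Lemma 2. The proof of Theorem 2 then applies, with submodular minimization on $U$ as its last stage and with no search over $\beta$ in part 1. It remains to compute each level of a tower locally.

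Fix $j$ and let $W=V\setminus X_{j-1}$. For $Y\subseteq W$ put $u_e(Y)=g_{j,e}(Y\mid X_{j-1})-|Y\cap e|$. We must maximize $\sum_eu_e(Y)-h\mathrm{Vol}(Y)$. If $e$ misses $X_{j-1}$, then $w_j(e)=1$ and $u_e(Y)=-\psi_{j,e}(Y)\le0$.

For $A\subseteq W$, let $u_A$ be the sum of $u_e$ over hyperedges meeting $X_{j-1}\cup A$. Then $u_A\ge\sum_eu_e$, with equality on subsets of $A$. Following the grow-and-solve pattern of [11, 19], start with $A=\emptyset$ and find $Z$ maximizing $u_A(Z)-h\mathrm{Vol}(Z)$. At most $r\,\mathrm{Vol}(X_{j-1}\cup A)$ vertices are relevant to this problem. If $Z\subseteq A$, then $Z$ is a true maximizer and we set $X_j=X_{j-1}\cup Z$. Otherwise add $Z$ to $A$ and repeat.

We claim that throughout this process
$$u_A(W)-u_A(W\setminus Y)\ge h\mathrm{Vol}(Y\cap A)\qquad\text{for all }Y\subseteq W. \tag{7}$$
Each hyperedge in $u_A$ contributes $\psi_{j,e}(V\setminus Y)\ge0$ to the left side. So (7) holds initially, and including more hyperedges only increases the left side. By supermodularity and the optimality of $Z$,
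$$u_A\big(W\setminus(Y\setminus Z)\big)-u_A(W\setminus Y)\ge u_A(Z)-u_A(Z\setminus Y)\ge h\mathrm{Vol}(Y\cap Z).$$
Adding (7) for the set $Y\setminus Z$ proves (7) for $A\cup Z$.

Taking $Y=W$ gives $h\mathrm{Vol}(A)\le\Psi_j(X_{j-1})\le\Lambda(X)$. This bounds both the number and the size of the subproblems. ∎

## 6 Nearly Lossless Expander Pruning

Let $G=(V,E)$ be a multigraph with $m$ edges, where a loop adds two to the degree. It is a *$\phi$-expander* if $\mathrm{cut}(T)\ge\phi\mathrm{Vol}(T)$ whenever $\mathrm{Vol}(T)\le m$. As in [17], volumes always refer to the original degrees.

**Theorem 5.** *There is a constant $C$ such that the following holds. Let $G$ be a $\phi$-expander with $\phi\le1/2$, and let $\delta\in(0,1)$. Under $k\le2^{-C/\delta}\phi m$ online edge deletions, one can deterministically maintain a growing set $P$ such that after $i$ deletions:*

1. *$\mathrm{Vol}(P)=O(i/(\delta\phi))$ and $\mathrm{cut}(P)=O(i/\delta)$.*
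2. *Every $T\subseteq V\setminus P$ with $\mathrm{Vol}(T)\le m$ has at least $(1-\delta)\phi\mathrm{Vol}(T)$ undeleted edges to $V\setminus(P\cup T)$.*

*The total time is $\tilde O(k)\,2^{O(1/\delta)}\phi^{-O(1)}$, with no preprocessing.*

*Proof.* Subdivide every edge by a midpoint, and let $f$ count edges of the subdivided graph. When an edge of $G$ is deleted, its midpoint becomes a seed. Put $\eta=(1-\delta)\phi$. Give each midpoint price $1$ and each $v\in V$ price $(1-\eta)\deg(v)/2$. Run Algorithm 1 with $D=2/(1-\eta)\le2+4\phi$ and $\gamma=\kappa=\delta\phi/9$, and let $P=X\cap V$. Note that $b^{1/\gamma}\le\exp(36/\delta)$.

*Small sets are sparse.* Let $Y$ be a set whose part $U=Y\cap V$ has volume at most $m$. Let $Z$ be the midpoints in $Y$ adjacent to $U$. Then $|Z|\le\mathrm{Vol}(U)$, so $p(U\cup Z)\le\frac32\mathrm{Vol}(U)$. Hence
$$f(Y)\le e_G[U]+|Z|\le p(U\cup Z)-\tfrac{\delta\phi}2\mathrm{Vol}(U)\le(1-3\gamma)\,p(Y). \tag{8}$$

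*Size of $P$.* We show by induction on steps that $\mathrm{Vol}(P)\le m$. While this holds, Theorem 1(a) and (8) give
$$(1-2\gamma)\,p(X\setminus R)\le f(X)\le2i+(1-3\gamma)\,p(X\setminus R).$$
So $p(X\setminus R)\le2i/\gamma$ and $\mathrm{Vol}(X)=O(i/(\delta\phi))$. Also
$$\mathrm{cut}(P)\le\partial(X)=\mathrm{Vol}(X)-2f(X)\le2i+(D-2+4\gamma)\,p(X\setminus R)=O(i/\delta).$$
By Theorem 1(c), the next step leaves $\mathrm{Vol}(P)\le2^{O(1/\delta)}k/\phi$, which is at most $m$ for large $C$. This proves part 1, and Theorem 1(d) gives the running time.

*Expansion.* Let $T\subseteq V\setminus P$ be nonempty with $\mathrm{Vol}(T)\le m$, and let $x$ count its undeleted edges to $V\setminus(P\cup T)$. Let $Z$ consist of those midpoints outside $X$ whose edges join $T$ to $T\cup P$. The set $Y=T\cup Z$ is $\gamma$-sparse by (8).

Each edge of $G$ at $T$, apart from the $x$ edges above, contributes at least one to $f(Y\mid X)-|Z|$. So Theorem 1(b) gives
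$$\tfrac12\big(\mathrm{Vol}(T)+\mathrm{cut}(T)\big)-x\ \le\ f(Y\mid X)-|Z|\ <\ \tfrac{1-\eta}2\mathrm{Vol}(T).$$
Therefore $x>\frac12(\mathrm{cut}(T)+\eta\mathrm{Vol}(T))\ge(1-\delta)\phi\mathrm{Vol}(T)$. ∎

Appendix C shows that the exponential dependence on $1/\delta$ is necessary.

**Proposition 6.** *Let $\phi=1/7$ and $\delta\le1/4$. Without preprocessing, any algorithm that lists a set $P$ satisfying part 2 of Theorem 5 with probability at least $2/3$ needs time $\Omega(k\,2^{1/\delta})$.*

## 7 Conclusion

The threshold $\varepsilon=1$ marks the point below which the penalty alone no longer rules out good sets that avoid the seeds. If such sets fall short by a margin, exact strongly local optimization remains possible for every $\varepsilon>0$. Two questions remain. When $2/\varepsilon$ is not an integer, the true base of the exponential lies between $\hat b$ and $b$, and we have not determined it. We also have not optimized the polynomial factors or implemented the algorithm, so its practical value is untested.

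## A Proof of Lemma 3

**State.** Each hyperedge $e\not\subseteq A$ owns $\rho_e$ tokens, which sit on vertices of $e\setminus A$. Initially it has $\rho_0$ tokens on each of its vertices. Each $v\notin A$ has a label $\ell(v)$, initially $0$. The initial state is implicit, and changes to it are stored in search trees. Put
$$\ell(e)=\min_{v\in e\setminus A}\ell(v),\qquad L_i=\{v\notin A:\ell(v)\ge i\}.$$

**Operations.** To *place* a token of $e$, put it on a vertex $v\in e\setminus A$ with $\ell(v)=\ell(e)$. While $v$ is outside $A$ and holds $c(v)+1$ tokens, do the following.

- If $v$ holds a token of some $e'$ with $\ell(e')<\ell(v)$, remove that token and place it.
- Otherwise *relabel* $v$ by increasing $\ell(v)$ by one. Then, as long as some $i\ge2$ has $L_i\ne\emptyset$ and $c(L_{i-1})\le(1+\theta)c(L_i)$, *absorb*: add $L_i$ to $A^+$ and $L_{i-1}$ to $A$.

We call the resulting sequence of placements a *chain*. Forcing a vertex adds it to $A$. Whenever vertices enter $A$, their tokens go to a queue, and all tokens of hyperedges now inside $A$ are discarded. Queued tokens are placed one chain at a time. When $\rho_e$ is raised, its new tokens are created and placed one at a time, stopping if $e$ becomes contained in $A$.

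**Invariants.** The value $\ell(e)$ never decreases, and a vertex outside $A$ loses a token only when it is overfull. Hence:

- (I1) If a token of $e$ sits on $v$, then $\ell(v)\le\ell(e)+1$.
- (I2) Each $v\notin A$ holds at least $\rho_0\deg(v)$ tokens, and at least $c(v)$ if $\ell(v)>0$. Between chains it holds at most $c(v)$.

**Correctness.** After an update, all tokens of the hyperedges counted by $\rho(Y\mid A)$ sit on $Y$. So (I2) gives part 1.

When $L_i$ joins $A^+$, each $v\in L_i$ holds at least $c(v)$ tokens. By (I1), they belong to hyperedges inside $A\cup L_{i-1}$, so they are discarded at that moment. Credit them to $v$. If $v\notin B$, their hyperedges are counted in $\rho(A\mid B)$, and no token is credited twice. Each absorption also has $c(L_{i-1}\setminus L_i)\le\theta c(L_i)$. This proves part 2.

An absorbed vertex has a positive label and so holds a token. This proves part 3.

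**Size of the labeled region.** After an update, the vertices outside $A$ hold at most $\rho_0\mathrm{Vol}(V)+t$ tokens. By (I2),
$$\lambda\,c(L_1)\le\sum_{v\in L_1}\big(c(v)-\rho_0\deg(v)\big)\le\rho_0\mathrm{Vol}(A)+t\le c(A)+t.$$
So $K:=c(A\cup L_1)\le2(c(A)+t)/\lambda$. The set $A\cup L_1$ only grows, so it contains every vertex that was ever relabeled.

After each relabeling and its absorptions, $c(L_{i-1})>(1+\theta)c(L_i)$ for all $i\ge2$ with $L_i\neq\emptyset$. Hence no label has ever exceeded $H=2+\log_{1+\theta}\max\{K,1\}$. There are at most $HK$ relabelings. With a list and a capacity total for each positive label, all absorption tests cost $O(H^2K)$.

**Number of placements.** A vertex entering $A$ releases at most $c(v)+1$ tokens, so there are at most $2c(A)$ releases. Every created token either belongs to a hyperedge still not contained in $A$, or has been released. So there are at most $t+4c(A)$ chains. Within a chain, each new placement lowers the current label and each relabeling raises it by one. The total number of placements is therefore $O(H(t+K))$.

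**Scanning.** Each vertex scans its incidence list for a removable token, restarting only when it is relabeled. A hyperedge $e$ that it has skipped remains ineligible until then, because $\ell(e)$ never decreases and a token of $e$ arrives only when $\ell(e)=\ell(v)$. Only vertices of $A\cup L_1$ ever scan, so this takes $O(HK)$ evaluations of hyperedge labels.

Each hyperedge finds its label and a minimizing vertex by keeping a candidate value $i$ and a pointer. The pointer skips vertices that are in $A$ or have label above $i$. At the end of the list it restarts, with $i$ increased by one. Every skipped vertex lies in $A\cup L_1$, and each incidence is skipped at most $H+1$ times. This costs $O(HK)$ in total, regardless of hyperedge sizes. Containment in $A$ is detected by counters $|e\cap A|$.

Adding these costs proves the lemma. ∎

## B Hard Instances for $\varepsilon<1$

We prove Theorem 3. The graph is a thickened tree in which every level loses a little. Hidden at one leaf is a gain that just repays the path leading to it. All constants in this appendix may depend on $\varepsilon$.

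**Parameters.** Let $s=\lceil\gamma^{-2}\rceil$, $\beta=\lceil2\gamma s\rceil$ and $\varepsilon'=(1-\gamma)\varepsilon$. Let $c$ be the largest integer such that
$$s+c\le(1-\gamma)\pi,\qquad\text{where }\ \pi=\tfrac\varepsilon2\big((q+1)s+2c\big)+\beta. \tag{9}$$
The value $c=0$ satisfies (9), because $\varepsilon(q+1)/2\ge1$ and $(1-\gamma)\beta\ge\gamma s$. Large values fail, because $\varepsilon'<1$.

Since $\pi=\varepsilon(q-1)s/2+\varepsilon(s+c)+\beta$ and $s+c\le\pi$, we get $\pi\le s\frac{q-1}{b-1}+\frac\beta{1-\varepsilon}$. By the maximality of $c$, the *loss* $\sigma=\pi-s-c$ satisfies
$$0<\sigma\le\gamma\pi+1\le\gamma s\Big(\frac{q-1}{b-1}+O(\gamma)\Big).$$
Let $c'=\lfloor s/(1-\varepsilon')\rfloor$, so that $(1-\varepsilon)c'\ge s(1-O(\gamma))$. Let $L$ be the largest integer with $L\sigma<(1-\varepsilon)c'$. Then
$$L\ge\frac{b-1}{(q-1)\gamma}-O(1). \tag{10}$$

**The base graph $G$.** A *cell* is a copy of $\mathbb Z_n$, where $n=2(\beta+c+c'+s)+1=O(\gamma^{-2})$. To *join* two cells is to put an $s$-regular bipartite graph between them. The graph $G$ consists of $N$ disjoint copies of the following construction.

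- A seed cell carries a $2\beta$-regular circulant graph.
- It is joined to the top cell of a complete $q$-ary tree of cells with $L$ levels. Each tree cell is joined to its children and carries a $2c$-regular circulant graph.
- Each vertex of a leaf cell has $qs$ pendant neighbors.

Let $R$ be the union of the seed cells. Every vertex of a tree cell has $p_\beta(v)=\pi$.

Assign each edge to one of its endpoints. Circulant edges are shared equally, edges of a join go to the lower cell, and pendant edges go to the pendant vertex. A seed vertex receives $\beta$ edges. By (9) and $\beta\ge2$, every other vertex receives at most $(1-\gamma)p_\beta(v)$. Hence
$$e[S]\le\beta|S\cap R|+(1-\gamma)\,p_\beta(S\setminus R)\qquad\text{for all }S.$$
So $d^*=d(R)=\beta$, the instance has margin $\gamma$, and every optimal set lies in $R$.

**The variants.** For a leaf cell $C$, form $G_C$ by adding $c'$ new circulant offsets inside $C$. This raises the price of each vertex of $C$ by $\varepsilon c'$.

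Reassign each join on the path from the seed cell to $C$ to its upper cell. Outside $R\cup C$, every vertex receives as many edges as before. A vertex of $C$ receives
$$c+c'\le c+s+\varepsilon'c'\le(1-\gamma)(\pi+\varepsilon c').$$
Since $d^*\ge\beta$, the graph $G_C$ also has margin $\gamma$.

Let $S$ consist of $R$ and the $L$ tree cells on that path. Then
$$e[S]-\tfrac\varepsilon2\mathrm{Vol}(S\setminus R)-\beta|S|=n\big((1-\varepsilon)c'-L\sigma\big)>0.$$
So $d^*>\beta$, and no optimal set of $G_C$ lies in $R$.

**Counting queries.** Whether the output lies in $R$ distinguishes $G$ from $G_C$. Reserve separate identifiers for the extra edges of each $G_C$. Then the sets of queries that distinguish $G$ from $G_C$ are disjoint for different $C$. On input $G$, the algorithm must make a query from each of these sets with probability at least $1/3$.

Its expected number of queries is thus at least $Nq^{L-1}/3$. Since $\mathrm{Vol}(R)=Nn(2\beta+s)=O(N\gamma^{-4})$, inequality (10) gives the stated bound.

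Finally, if $q=2$ then $\hat b=2^{b-1}\ge b^{\ln2}\ge\sqrt b$. If $q\ge3$ then $(b-1)/(q-1)\ge1/2$ and $q\ge b$, so again $\hat b\ge\sqrt b$. ∎

## C Hard Instances for Pruning

We prove Proposition 6. Take $k$ complete binary trees with $L=\lceil1/\delta\rceil-3$ levels, and a clique on $n$ vertices. Attach each root to the clique by one edge, and each leaf by two further edges. Give every tree vertex two loops, so that its degree is $7$. For a leaf $x$, let $G_x$ be the variant in which $x$ has seven additional loops and degree $21$. Choose $n$ to be at least ten times the total volume of the tree vertices in $G_x$, and large enough for the bound on $k$ in Theorem 5.

All these graphs are $\frac17$-expanders. A connected set of $t$ tree vertices has cut $t+2$ and volume at most $7(t+2)$, which handles all sets that avoid the clique. A set of at most half the total volume that contains $a\ge1$ clique vertices has $a\le2n/3$. Its cut is at least $an/3$ and its volume is at most $2an$.

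Delete the $k$ root edges of $G_x$, and suppose that $x\notin P$. Let $T$ be the longest final segment of the path from the root to $x$ that avoids $P$, and let $t=|T|\le L$. The edge above $T$ is deleted or leads to $P$. So $T$ has volume $7(t+2)$ and at most $t+1$ remaining boundary edges. As $t+2<1/\delta$, the ratio is below $(1-\delta)/7$. Hence a correct output must contain $x$.

The runs on $G_x$ and on the base graph agree until the algorithm queries $x$ or one of its extra loops. So on the base graph, for each of the $k2^{L-1}$ leaves $x$, the algorithm makes such a query or outputs $x$ with probability at least $2/3$. Its expected time is $\Omega(k\,2^{1/\delta})$. ∎
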